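# Manipulating Your Own Agent: Short Proofs of the Meta-Game Equilibrium Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who delegate a repeated game to regret-minimizing agents may gain by misreporting their utilities to those agents. Kolumbus and Nisan showed that in opposing-interests $2\times2$ games the resulting meta-game has an essentially unique equilibrium, which gives each user exactly his truthful utility. We prove this theorem in its full form by a short argument in which the users' utilities and the agents' regrets are all read off a single function. We also replace the case analysis of their Cournot results by one best-reply formula. The formula shows that the utility comparison in their Cournot theorem is not correct as stated, and we prove a corrected version.

## 1 Introduction

Consider two users who let learning agents play a repeated game for them. Each user enters a utility function, not necessarily his true one, and his agent minimizes regret with respect to it. The long-run play depends on both entries, so the users face a game of their own. Kolumbus and Nisan [13] introduced this *meta-game* and studied the following question: **how do the users fare in its equilibria, compared with telling the truth?**

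Their paper contains five theorems. We take as the main one the equilibrium theorem for opposing-interests games [13, Theorem 4], in the stronger form stated in their Appendix D. The only earlier proof we know is theirs. It imports a uniqueness theorem for correlated equilibria and rules out dominant-strategy declarations by following best replies. It then computes two equilibria in terms of the eight payoff entries, substitutes them into the utilities, and compares the results.

Our proof uses one function of the agents' long-run actions $X,Y\in\{0,1\}$:
$$F(p,q)=\mathbb E[(X-p)(Y-q)].$$
Each agent's no-regret condition fixes the sign of $F$ along a line. Each user's gain over the truthful outcome is a multiple of the value of $F$ at a point. The theorem follows by checking when these points lie on these lines. No outside result on correlated equilibria is needed, and no formula for an equilibrium or a utility is computed. We keep from [13] the observation that each user controls the mixing probability of the *other* user's agent. Their Theorem 5 follows as a corollary.

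We also treat the other equilibrium theorem of [13], on Cournot competition. We prove part (1) of their Theorem 2 and all of their Theorem 3. Part (2) of their Theorem 2 cannot be proved as stated: its first claim is false, and its second holds for the equilibrium they construct but not for every equilibrium. Their Theorem 1 already has a proof of a few lines, which we do not improve.

## 2 The Meta-Game Model

We use the two-player limit model of [13]. User $i$ has a true utility function $u_i$ and a *parameter space* of utility functions that he may declare, which includes $u_i$.

A distribution over action pairs is a *coarse correlated equilibrium* (CCE) of the declared game if neither agent would increase its expected declared utility by always playing one fixed action. By the definition of regret, every limit point of the expected empirical play of regret-minimizing agents is a CCE.

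**Definition 1.** In the *meta-game*, the users simultaneously choose declarations. The *outcome* is a CCE of the declared game, and user $i$ receives $U_i=\mathbb E[u_i]$ under this outcome. An *equilibrium* is a pair of declarations from which neither user gains by deviating.

In all the games below, we show that $U_i$ does not depend on which CCE is selected. The results therefore hold for every pair of regret-minimizing algorithms, in the limit of a long horizon.

**Definition 2.** The meta-game is *manipulation-free* if the truthful declarations form an equilibrium.

The proofs are in the appendices. Appendix B contains the proof of the main theorem.

## 3 Opposing-Interests Games

In a $2\times2$ game, let $X$ be the indicator of the top row and $Y$ the indicator of the left column. We write $(p,q)$ for the mixed profile in which $X$ and $Y$ are independent with means $p$ and $q$, and $u_i(p,q)$ for the expected utilities.

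The game has *opposing interests* if both diagonal entries of $u_1$ exceed both of its off-diagonal entries, and the same holds for $-u_2$. The case in which all these inequalities are reversed reduces to this one by exchanging the columns.

Call a declaration *responsive* if it has the same strict best replies to pure actions as the user's true utility. We allow the same parameter spaces as [13].

**Definition 3.** A user's parameter space is *natural* if:

1. for every completely mixed action of the opponent, some declaration makes his agent indifferent against it; and
2. every declaration is responsive or has a strictly dominant action.

We illustrate the argument with the example used in [13]:

| | Left | Right |
|---|---|---|
| **Top** | $2,\,-1$ | $-1,\,1$ |
| **Bottom** | $-1,\,3$ | $1,\,-1$ |

Its utilities factor as
$$u_1=\tfrac15+5\left(p-\tfrac25\right)\left(q-\tfrac25\right),\qquad u_2=\tfrac13-6\left(p-\tfrac23\right)\left(q-\tfrac13\right).$$
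Under truthful play, each *agent* is indifferent about its own probability, so $(p,q)=(\frac23,\frac25)$. In the meta-game, each *user* controls the other probability and must be indifferent about that one, so $(p,q)=(\frac25,\frac13)$. In both cases one factor of each product vanishes, and the utilities are $\frac15$ and $\frac13$. The same happens in general.

**Theorem 1** ([13, Theorem 4], full form). *In every opposing-interests $2\times2$ game with natural parameter spaces, the meta-game has an equilibrium. There is a single profile $(\hat p,\hat q)\in(0,1)^2$ such that, in every equilibrium, $(\hat p,\hat q)$ is the unique Nash equilibrium and the unique CCE of the declared game. In every equilibrium, each user has the same utility as when both declare the truth.*

The proof also identifies the games in which nobody wants to lie. The equivalence of (a) and (b) below is [13, Theorem 5]. Condition (c) says that these are the constant-sum games, up to a choice of units.

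**Theorem 2.** *Under the same assumptions, the following are equivalent:*

- *(a) the meta-game is manipulation-free;*
- *(b) exchanging $u_1$ and $u_2$ leaves the Nash equilibrium of the game unchanged;*
- *(c) $\lambda u_1+u_2$ is constant for some $\lambda>0$.*

## 4 Cournot Competition Games

Two firms produce quantities $q_1,q_2\ge0$ and sell at the price $P=a-b(q_1+q_2)$, where $a,b>0$. Firm $i$ has unit cost $c_i\in[0,a]$, earns $q_i(P-c_i)$, and declares a cost $x_i\in[0,a]$ to its agent. By rescaling quantities we take $b=1$. To keep utilities bounded, quantities lie in $[0,M]$ for some $M\ge a$. We write $j$ for the rival of $i$, and a star marks the outcome of truthful declarations.

While the rival is active, its agent withdraws half a unit for each unit that firm $i$ adds. User $i$ therefore wants $q_i=2(P-c_i)$, whereas a truthful agent would choose $q_i=P-c_i$. For example, with $a=1$ and $c_1=c_2=\frac12$, this gives $q_i=\frac15$ in place of the truthful $\frac16$, as found in [13]. Lemma 2 in Appendix C extends this rule to all boundary cases, and the next two theorems follow from it.

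**Theorem 3** ([13, Theorem 2], with its second part corrected). *In every equilibrium of the Cournot meta-game:*

1. *The total quantity is at least the truthful one, and the price is at most the truthful one.*
2. *At least one firm has $U_i\le U_i^*$. If $c_1=c_2$, both do.*
3. *If $x_j\ge c_j$, then $U_i\ge U_i^*$. In particular, a firm that produces alone earns at least its truthful utility, provided that its idle rival does not understate its cost.*

**Theorem 4** ([13, Theorem 3]). *The Cournot meta-game is manipulation-free if and only if some firm produces nothing under truthful declarations or $c_1=c_2=0$.*

Theorem 2(2) of [13] asserts that both firms weakly lose whenever both produce, and that a firm producing alone weakly gains. The following equilibria, with $a=30$, are verified in Appendix C.

| True costs | Declarations | Quantities | Price | $U_1$ | $U_1^*$ |
|---|---|---|---|---|---|
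| $(10,15)$ | $(4,14)$ | $(12,2)$ | $16$ | $72$ | $625/9<72$ |
| $(12,20)$ | $(6,18)$ | $(12,0)$ | $18$ | $72$ | $676/9>72$ |

The first is the only equilibrium of its game. Both firms produce and firm 1 gains, which refutes the first claim. In the second, the idle firm holds the price down by understating its cost, and the sole producer loses. Thus the proviso in part 3 cannot be dropped. It is satisfied by the single-producer equilibrium constructed in [13].

## 5 Further Related Work

Meta-games have also been studied for auctions [14] and for agents that pay one another [12].

Several facts that appear in our proof of Theorem 1 are classical. Uniqueness of the CCE in games of matching-pennies type is known [4, 15]. Chwe [5] reads correlated-equilibrium constraints as sign conditions on covariances, which is close to our use of $F$. The probabilities $\hat p$ and $\hat q$ are the players' maximin strategies, and the equality of maximin and Nash payoffs in such games is discussed in [3, 17]. The equilibrium declarations make each agent behave as if it were minimizing the other user's utility, so $(\hat p,\hat q)$ is a *twisted equilibrium* in the sense of Aumann [2]. Posing as a zero-sum opponent also appears as a manipulation in security games [10].

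The Cournot meta-game is a version of the strategic delegation game of Vickers [19], Fershtman and Judd [9], and Sklivas [18]. The interior case of Lemma 2 is the first-order condition of that literature. Colombo [6], responding to Delbono, Lambertini and Marattin [7], showed that a sufficiently efficient firm gains from delegation. Our first counterexample is an instance of his observation. The reduction from regret minimization to Nash equilibrium in Cournot games is known [8, 11, 16], and we include a proof only for completeness.

## 6 Conclusion

In opposing-interests games, each utility is a constant plus a product of two factors. Truthful play makes one factor vanish and equilibrium manipulation makes the other vanish, so the utilities agree. In Cournot competition, no firm produces less than its true best reply in an equilibrium of the meta-game. This weakly lowers the price, but it need not hurt both firms. Both arguments rely on the declarations determining the users' utilities. They do not address games such as auctions [1, 14], where the choice of learning algorithm matters.

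## Appendix A: Outcomes of Regret-Minimizing Agents

**Observation 1.** *In a finite two-player game, if one agent has a strictly dominant action and the other has a unique best reply to it, then every CCE plays this pair with probability one.*

*Proof.* The first agent plays the dominant action almost surely, since otherwise it would gain by always playing it. Given this, the second agent plays its best reply almost surely, for the same reason. ∎

This observation is also all that [13, Theorem 1] needs. As argued there, a user who declares his Stackelberg action to be dominant obtains the Stackelberg outcome against a truthful opponent with unique best replies.

The next lemma is used only for Cournot games. Write $y^+=\max\{y,0\}$.

**Lemma 1.** *The Cournot game with declared costs $x$ has a unique Nash equilibrium $q$. It is determined, together with its price $P\in(0,a]$, by*
$$q_i=(P-x_i)^+,\qquad P+q_1+q_2=a.$$
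*Every CCE gives user $i$ the utility $q_i(P-c_i)$.*

*Proof.* Agent $i$'s declared profit $w_i$ is concave in $q_i$ with derivative $P-x_i-q_i$, so the displayed equations are the Nash conditions. They have exactly one solution, because $P+\sum_i(P-x_i)^+$ is continuous and strictly increasing, equals $0$ at $P=0$, and is at least $a$ at $P=a$.

Let $z$ be drawn from a CCE, and put $D=z_1+z_2-q_1-q_2$. Then
$$w_i(q_i,z_j)-w_i(z)=(z_i-q_i)D+z_i(x_i-P)^+\ \ge\ (z_i-q_i)D.$$
Summing over $i$ and taking expectations gives $\mathbb E[D^2]\le0$. Hence the price is almost surely $P$, and so $\mathbb E[w_i(z)]=w_i(\mathbb Ez)$. Since $w_i$ is affine in the rival's quantity, the CCE inequalities now say that $\mathbb Ez$ is a Nash equilibrium. Thus $\mathbb Ez=q$ and $U_i=q_i(P-c_i)$. ∎

## Appendix B: Opposing-Interests Games

*Proof of Theorem 1.* For an outcome $(X,Y)$, let $F(p,q)=\mathbb E[(X-p)(Y-q)]$.

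**The users.** As a polynomial in $X$ and $Y$, the utility $u_1$ has a positive coefficient of $XY$, namely its diagonal sum minus its off-diagonal sum. The same holds for $-u_2$. We can therefore write
$$u_1=v_1+\alpha(X-\hat p)(Y-q^*),\qquad u_2=v_2-\beta(X-p^*)(Y-\hat q),\tag{1}$$
with $\alpha,\beta>0$. By opposing interests, the differences $u_1(1,Y)-u_1(0,Y)=\alpha(Y-q^*)$ and $u_1(X,1)-u_1(X,0)=\alpha(X-\hat p)$ are negative at $0$ and positive at $1$. Hence $q^*,\hat p\in(0,1)$, and likewise $p^*,\hat q\in(0,1)$. Taking expectations,
$$U_1=v_1+\alpha F(\hat p,q^*),\qquad U_2=v_2-\beta F(p^*,\hat q).\tag{2}$$

**The agents.** Under a responsive row declaration, the advantage of top over bottom is a positive multiple of $Y-s$, for a *threshold* $s\in(0,1)$. The advantage of the actual play over a fixed mixture $p$ is then the same multiple of $(X-p)(Y-s)$. Similarly, under a responsive column declaration, the advantage of left over right is a negative multiple of $X-t$, for a threshold $t\in(0,1)$. So the no-regret conditions of responsive agents read
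$$\text{row: }F(p,s)\ge0\ \text{ for all }p\in[0,1],\qquad\text{column: }F(t,q)\le0\ \text{ for all }q\in[0,1].\tag{3}$$
Each holds whatever the other user declares. By Definition 3, every threshold in $(0,1)$ is available. The truthful ones are $s=q^*$ and $t=p^*$.

If both declarations are responsive, (3) gives $F(t,s)=0$. An affine function that keeps one sign on $[0,1]$ and has an interior zero is identically zero, so $F(\cdot,s)$ and $F(t,\cdot)$ both vanish. The coefficient of $pq$ in $F$ is $1$, and hence
$$F(p,q)=(t-p)(s-q).\tag{4}$$
The corner values of $F$ are, up to sign, the four cell probabilities. Thus the mixed profile $(t,s)$, at which both agents are indifferent, is the only CCE and so the only Nash equilibrium. By (2) and (4), the truthful thresholds $(t,s)=(p^*,q^*)$ and the thresholds $(t,s)=(\hat p,\hat q)$ both give utilities $(v_1,v_2)$. It remains to show that the equilibria are exactly the responsive pairs with $(t,s)=(\hat p,\hat q)$.

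**These pairs are equilibria.** By (2) and (3), the threshold $t=\hat p$ forces $U_1\le v_1$ against every row declaration. Likewise, $s=\hat q$ forces $U_2\le v_2$ against every column declaration.

**There are no others.** By (2) and (3), telling the truth guarantees user $i$ at least $v_i$. Every equilibrium therefore satisfies
$$F(\hat p,q^*)\ge0\ge F(p^*,\hat q).$$
If some declaration had a dominant action, then $(X,Y)$ would be constant by Observation 1, since natural declarations have unique best replies to pure actions. But then $F$ would have one strict sign throughout $(0,1)^2$, a contradiction. So both declarations are responsive, and $U_1=v_1+\alpha(t-\hat p)(s-q^*)$. The row user can choose any $s\in(0,1)$, and a nonconstant affine function has no maximum on an open interval. Hence $t=\hat p$. Symmetrically, $s=\hat q$. ∎

*Proof of Theorem 2.* By the preceding proof, (a) holds exactly when $(p^*,q^*)=(\hat p,\hat q)$.

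Exchanging $u_1$ and $u_2$ gives an opposing-interests game with the inequalities reversed, which also has a unique Nash equilibrium. By (1), both of its players are indifferent at $(\hat p,\hat q)$, so this is that equilibrium. Hence (b) is the same condition.

Finally, the $XY$ term of $\lambda u_1+u_2$ vanishes only for $\lambda=\beta/\alpha$. The remaining nonconstant terms are then $\beta(\hat q-q^*)X+\beta(p^*-\hat p)Y$, so (c) is the same condition as well. ∎

## Appendix C: Cournot Competition Games

Let $x$ be a pair of declarations, with quantities $q$ and price $P$ as in Lemma 1. Call $k\in[1,2]$ *admissible for $i$* if $k=1$ when $x_j>P$, and $k=2$ when $x_j<P$. When $x_j=P$, every $k\in[1,2]$ is admissible. Note that $x_j<P$ means exactly that the rival produces.

**Lemma 2.** *The declaration $x_i$ is a best reply to $x_j$ if and only if*
$$q_i=\min\{P,\ k(P-c_i)^+\}\quad\text{for some }k\text{ admissible for }i.\tag{5}$$

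*Proof.* If agent $i$ produces $y$, the rival produces $(a-x_j-y)^+/2$, so the price is
$$\varphi(y)=\min\{a-y,\ (a+x_j-y)/2\}.$$
User $i$ can bring about exactly the quantities in the interval $\{y:0\le y\le\varphi(y)\}$. The upper bound is necessary because $x_i\ge0$, and any such $y$ is obtained by declaring $\varphi(y)-y$.

His profit $y(\varphi(y)-c_i)$ is the minimum of two strictly concave parabolas, so it is strictly concave. The first parabola applies when the price is below $x_j$, and the second when it is above. The supergradients at $q_i$ are therefore the numbers $P-c_i-q_i/k$ with $k$ admissible. The point $q_i$ is optimal exactly when one of these is zero, or is nonpositive with $q_i=0$, or is nonnegative with $q_i=P$. This is (5). ∎

In particular, in equilibrium firm $i$ produces if and only if $P>c_i$.

*Proof of Theorem 3.* (1) By (5), $q_i\ge(P-c_i)^+$, and so
$$P+\sum_i(P-c_i)^+\ \le\ a\ =\ P^*+\sum_i(P^*-c_i)^+.$$
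Hence $P\le P^*$, and equivalently $q_1+q_2\ge q_1^*+q_2^*$.

(2) By part 1, some firm $j$ has $q_j\ge q_j^*$. Writing a firm's own quantity first, its rival $i$ earns
$$u_i(q_i,q_j)\le u_i(q_i,q_j^*)\le u_i(q_i^*,q_j^*)=U_i^*.$$
If $c_1=c_2$, then both firms produce or neither does, and (5) gives $q_1=q_2$. Since $q_1^*=q_2^*$, the argument applies to both.

(3) The function $\varphi$ is nondecreasing in $x_j$. So $x_j\ge c_j$ gives $\varphi(q_i^*)\ge P^*\ge q_i^*$. User $i$ can therefore bring about $q_i^*$ at a price of at least $P^*$, and his best reply earns at least $U_i^*$. ∎

*Proof of Theorem 4.* Under truthful declarations, $q_i=(P-c_i)^+$. This always satisfies (5) with $k=1$, which is admissible exactly when $q_j=0$. It satisfies (5) with $k=2$ exactly when $q_i=0$ or $c_i=0$. So the truth is a best reply for user $i$ if and only if $q_1q_2=0$ or $c_i=0$. ∎

Lemma 2 also recovers the parameter regions described in [13, Appendix C]. Together with Theorem 4, the next proposition shows that an equilibrium always exists.

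**Proposition 1.** *Suppose that $c_1\le c_2$ and that both firms produce under truthful declarations.*

1. *If $c_2<a/2$ or $3c_2-2c_1<a$, the equilibrium is unique, both firms produce, and each firm with a positive cost understates it.*
2. *Otherwise, firm 2 is idle in every equilibrium. The pair $(2c_2-a,\ c_2)$ is an equilibrium, and it has $P<P^*$ and $U_1>U_1^*$.*

*Proof.* Let $G(P)=P+\sum_i\min\{P,2(P-c_i)^+\}$, which is continuous and strictly increasing. By (5), the equilibria in which both firms produce correspond exactly to the roots $P>c_2$ of $G(P)=a$, with $x_i=P-q_i=(2c_i-P)^+$. Such a root exists if and only if $G(c_2)<a$, which is the hypothesis of part 1.

Every equilibrium satisfies $G(P)\ge a$, so under this hypothesis it has $P>c_2$. This gives uniqueness. It also gives $x_i<c_i$ whenever $c_i>0$.

In part 2 there is no such root, so every equilibrium has $P\le c_2$ and firm 2 is idle. The inequalities $P^*>c_2$ and $G(c_2)\ge a$ give
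$$c_2-c_1<a-c_2\le\min\{c_2,\ 2(c_2-c_1)\}.$$
The stated declarations are therefore feasible, and they yield $P=x_2=c_2<P^*$ and $q=(a-c_2,0)$. They satisfy (5), with $k=(a-c_2)/(c_2-c_1)$ for firm 1. Against $x_2=c_2$, firm 1's strictly concave profit is thus maximized at $a-c_2>q_1^*$, so $U_1>U_1^*$. ∎

**The examples of Section 4.** In both rows of the table, the quantities and price satisfy the equations of Lemma 1, and (5) holds for both firms with the admissible value $k=2$. The truthful prices are $55/3$ and $62/3$, and $U_1^*=(P^*-c_1)^2$ gives the last column. In the first row $3c_2-2c_1=25<30$, so the equilibrium is unique by Proposition 1.
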